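# The Computational Cost of Pure Differential Privacy for Learning Halfspaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** The exponential mechanism learns a $d$-dimensional halfspace with margin $\rho$ under pure differential privacy from $O(d\log(1/\rho))$ examples, but it takes exponential time. We show that, under standard hardness assumptions, this sample size cannot be reached in polynomial time. Assuming that planted sparse vectors are hard to detect, efficient proper learners need $d^{3/2-o(1)}$ examples at inverse polynomial margin, and arbitrary efficient learners need $d^{4/3-o(1)}$. A superlinear bound for proper learners also follows if NP has no randomized quasi-polynomial time algorithms. These bounds hold at constant accuracy and constant confidence. We complement them with an efficient, purely private, proper learner. It uses $O(d^2\log(d/\rho))$ examples in general and $O(d^{3/2}\log(d/\rho))$ under a small-ball condition. The distributions behind our $d^{3/2-o(1)}$ lower bound satisfy this condition, so the exponent $3/2$ is sharp for that class.

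## 1 Introduction

Linear classifiers are routinely trained on personal records, and the trained weights can reveal those records. Differential privacy (DP; Dwork et al., 2006) limits this leakage, and its pure form does so with no failure event. Without privacy, a separable distribution in $\mathbb R^d$ can be learned from $O(d)$ examples by linear programming, so statistical and computational efficiency are compatible. It is natural to ask whether they remain compatible under privacy.

If running time is ignored, pure DP costs little. The exponential mechanism (McSherry and Talwar, 2007), run over a net of the sphere, learns halfspaces with margin $\rho$ from $O(d\log(2/\rho)/\varepsilon)$ examples (Kasiviswanathan et al., 2011). The net, however, has exponential size.

Efficient learners whose sample size depends only logarithmically on the margin are recent. Kaplan et al. (2025) gave one, and Ene et al. (2025) reduced the dependence on dimension to $d^2$. Both papers leave open whether an efficient algorithm can achieve linear dependence on $d$. Their algorithms satisfy approximate DP. Under pure DP the gap is wider, and to our knowledge no lower bound separated efficient halfspace learners from the exponential mechanism.

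This paper answers the question for pure DP, in the negative. We show that a purely private halfspace learner can be used to detect a hyperplane that contains most of a point set. The fewer examples the learner needs, the more outliers the detector tolerates. Near-linear sample size would therefore solve detection problems that are believed to be hard. We also give an efficient exponential mechanism that meets the resulting bound on a broad class of distributions.

### 1.1 Our Contributions

Table 1 summarizes the results at margin $d^{-3}$ and $\varepsilon=1$. *Regular* distributions are those satisfying the affine-invariant small-ball condition of Definition 1.

| Learner | Distributions | Lower bound | Upper bound |
|---|---|---|---|
| Unrestricted time (known) | all | $\Omega(d)$ | $O(d\log d)$ |
| Efficient and proper | regular | $d^{3/2-o(1)}$ | $O(d^{3/2}\log d)$ |
| Efficient and proper | all | $d^{3/2-o(1)}$ | $O(d^{2}\log d)$ |
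| Efficient | all | $d^{4/3-o(1)}$ | $O(d^{2}\log d)$ |

*Table 1: Sample size under pure DP. The last three lower bounds assume (H1) of Section 2.3.*

**Computational Lower Bounds.** We prove polynomial gaps between efficient and unrestricted learners under the planted sparse vector conjecture. For proper learners we also prove a superlinear lower bound from a worst-case assumption about NP.

**A Reduction at Constant Confidence.** Earlier reductions from robust to private estimation need the private algorithm to fail with very small probability. We only ask the learner to succeed with probability $2/3$. The exponentially small probabilities come instead from a rotational symmetry of the data that only the outliers break.

**An Efficient Exponential Mechanism.** We construct nested convex cones that approximate the sets of classifiers making few mistakes. The cones are stable under changing one example, and membership in them is a linear program. They yield a purely private solver for homogeneous linear programs that violates $O(d^2\log(d/\rho)/\varepsilon)$ constraints, and both upper bounds for efficient learners in Table 1.

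### 1.2 Related Literature

We draw on private halfspace learning, connections between privacy and robustness, and the study of sparse vectors in subspaces.

**Private Halfspace Learning.** Nguyen et al. (2020) give learners with sample size polynomial in $1/\rho$, of which the purely private one takes exponential time. Beimel et al. (2019) and Kaplan et al. (2020) learn halfspaces over finite grids in time exponential in $d$. The efficient solver of Ene et al. (2025) violates $O(d^2\varepsilon^{-1}\log^2(d/\delta)\sqrt{\log(1/\rho)})$ constraints under $(\varepsilon,\delta)$-DP. Ene et al. (2026) obtain quadratic dependence for general linear programs. The usual conversion to pure DP takes $\log(1/\delta)$ of order $d\log(d/\rho)$, which raises the exponent in the former bound to four.

**Privacy, Robustness and Hardness.** Bun and Zhandry (2016) construct a cryptographic concept class that is efficiently learnable, but not privately. The closest work to ours is Georgiev and Hopkins (2022), who use group privacy to derive computational lower bounds for private estimation from those for robust estimation. To tolerate $k$ outliers, that argument needs failure probability below $e^{-\varepsilon k}$. We remove this requirement for halfspaces by adding a packing argument in the spirit of Hardt and Talwar (2010).

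Our algorithm follows Hopkins et al. (2022, 2023) in running the exponential mechanism on a convex relaxation. Kaplan et al. (2020) already convexify the set of low-error classifiers at the cost of a factor $d$, but not efficiently. Our relaxation is built from $\ell_1$ sensitivities and Auerbach bases, which are standard tools for coresets (Dasgupta et al., 2009; Langberg and Schulman, 2010).

**Sparse Vectors in Subspaces.** A hyperplane containing most rows of a matrix corresponds to a sparse vector in its column span. Hardt and Moitra (2013) and Bhattiprolu and Lee (2024) study worst-case versions of this problem. Demanet and Hand (2014), Hopkins et al. (2016) and Mao and Wein (2021) study the planted version.

### 1.3 Organization

Section 2 gives the definitions and hardness assumptions. Section 3 presents the algorithm, and Section 4 presents the lower bounds. Section 5 discusses what remains open. All proofs are in the Appendix.

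## 2 Background and Problem Setup

We write $\|\cdot\|$ for the Euclidean norm, and $c,C$ for positive absolute constants that may change from line to line.

### 2.1 Learning Halfspaces

An example is a pair $(z,y)$ with $z\in\mathbb R^d\setminus\{0\}$ and $y\in\{\pm1\}$, where $d\ge2$. A distribution has *margin* $\rho\in(0,1]$ if some unit vector $w^*$ satisfies $y\langle w^*,z\rangle\ge\rho\|z\|$ almost surely.

A *learner for margin $\rho$* receives $n$ i.i.d. examples from any such distribution. With probability at least $2/3$, it must output a classifier with error at most $1/10$. It is *proper* if the classifier is $\operatorname{sign}\langle w,\cdot\rangle$ for an output vector $w$, with ties counted as errors. It is *efficient* if it runs, and its classifier can be evaluated, in time polynomial in the input length and $\log(1/\rho)$.

**Definition 1 (Regularity).** A distribution with finite second moments is *$\kappa$-regular* if, for every $u\ne0$,
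$$\Pr\Big(|\langle u,z\rangle|\le\kappa\sqrt{\mathbb E\langle u,z\rangle^2}\Big)\le\frac1{40}.$$

The condition is invariant under invertible linear maps, so it places no bound on the condition number. Every log-concave density satisfies it with an absolute constant $\kappa$.

### 2.2 Differential Privacy

Two datasets of size $n$ are neighbors if they differ in at most one example.

**Definition 2 (Pure DP; Dwork et al., 2006).** A mechanism $\mathcal A$ is $\varepsilon$-DP if $\Pr(\mathcal A(D)\in S)\le e^\varepsilon\Pr(\mathcal A(D')\in S)$ for all neighbors $D,D'$ and all events $S$.

We take $\varepsilon\le1$. Iterating the definition gives *group privacy*: if $D$ and $D'$ differ in $k$ examples, the inequality holds with $e^{\varepsilon k}$.

### 2.3 Hardness Assumptions

Each lower bound uses one of the following assumptions.

**(H1) Planted Sparse Vector.** Fix constants $\lambda_1\in(1,2)$ and $\lambda_2\in(0,1-\lambda_1/2)$. Put $N=\lceil m^{\lambda_1}\rceil$, $\eta=m^{-\lambda_2}$ and $\nu=m^{-10}$. Consider two laws for $x_1,\dots,x_N\in\mathbb R^m$.

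- *Null.* The $x_i$ are i.i.d. $N(0,I_m)$.
- *Planted.* A unit vector $v$ is drawn uniformly. Given $v$, the $x_i$ are i.i.d. and standard Gaussian on $v^\perp$. Independently of that component, $\langle x_i,v\rangle=\sqrt{1-\nu^2}\,\xi_i+\nu Z_i$. Here $Z_i\sim N(0,1)$, and the independent variable $\xi_i$ equals $\pm\eta^{-1/2}$ with probability $\eta/2$ each and is zero otherwise.

For all such constants, no randomized polynomial-time test distinguishes the two laws with advantage at least $1/3$ for all large $m$.

**(H2) Worst-Case Hardness.** $\mathrm{NP}\not\subseteq\mathrm{BPTIME}(2^{\operatorname{polylog}s})$, where $s$ is the input length.

Assumption (H1) concerns the regime $\eta m\gg\sqrt N$. Mao and Wein (2021) show that low-degree polynomial tests fail there, and that a spectral method succeeds when $\eta m\ll\sqrt N$. We include the noise $\nu$ because lattice reduction solves the noiseless discrete problem (Zadik et al., 2022).

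## 3 An Efficient Exponential Mechanism

The classifiers that make at most $t$ mistakes form a non-convex set. We replace this set by a convex cone and sample from a mixture over $t$.

### 3.1 A Stable Convex Relaxation

For a dataset $D$, write $a_j=y_jz_j$. Given $t\ge1$, call a weight vector $s\in\mathbb R_{\ge0}^n$ *$t$-balanced* if
$$t\,s_i|\langle a_i,u\rangle|\le\sum_{j=1}^ns_j|\langle a_j,u\rangle|\qquad\text{for all }i\text{ and all }u\in\mathbb R^d.\tag{1}$$
Thus no example carries more than a $1/t$ share of any direction. Define
$$\mathcal C_t(D)=\Big\{w\in\mathbb R^d:\ \sum_js_j\langle a_j,w\rangle\ge0\ \text{ for every $t$-balanced }s\Big\}.$$
These are convex cones that grow with $t$. Each contains every $w$ that classifies $D$ correctly.

**Lemma 3 (Properties of the Relaxation).** For every dataset $D$ and integer $t\ge1$:

1. *Stability.* $\mathcal C_t(D)\subseteq\mathcal C_{t+3}(D')$ for every neighbor $D'$.
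2. *Soundness.* If $w\in\mathcal C_t(D)$, then $\langle a_j,w\rangle<0$ for fewer than $td$ indices $j$.
3. *Efficiency.* $\mathcal C_t(D)$ is the projection of an explicit polyhedron of polynomial size. It equals $\mathbb R^d$ when $t>n$.

Stability holds because any one term of a balanced sum can be rewritten as a small perturbation of the other terms. Soundness holds because any $td$ examples support a nonzero balanced weight vector.

### 3.2 The Mechanism and Its Guarantees

**Algorithm 1.** *Input:* dataset $D$, margin $\rho$, privacy level $\varepsilon$, failure probability $\beta\in(0,1)$.

1. Set $\Omega=(4\sqrt d/\rho)^d$. Let $r$ be the largest power of two that is at most $\beta/(8nd\Omega)$, and let $\Gamma=r\mathbb Z^d\cap[-2,2]^d$.
2. For integers $\ell\ge0$, let $B_\ell=\big(\mathcal C_{3\ell+1}(D)\cap[-1,1]^d\big)+[-r,r]^d$.
3. For $\ell\le n$, compute an estimate $\hat V_\ell$ of $\operatorname{vol}(B_\ell)$ within a factor $e^{\varepsilon/8}$. For $\ell>n$, put $\hat V_\ell=\hat V_n$.
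4. Draw $\ell$ with probability proportional to $e^{-\varepsilon\ell/4}\hat V_\ell$. Draw a nearly uniform point of $B_\ell$ and round it to the nearest point of $\Gamma$.
5. Output this point with probability $1-\beta/4$. Otherwise output a uniform point of $\Gamma$.

The last step absorbs the errors of approximate sampling, whose accuracy is specified in the proof.

**Theorem 4 (Purely Private Linear Feasibility).** Algorithm 1 is $\varepsilon$-DP on all datasets. It runs in time polynomial in the input length, $1/\varepsilon$ and $\log(1/(\rho\beta))$. Let
$$t^*=3\Big\lceil\frac4\varepsilon\log\frac{8\Omega}\beta\Big\rceil+1=O\Big(\frac{d\log(d/\rho)+\log(1/\beta)}{\varepsilon}\Big).$$
If $D$ has margin $\rho$, then with probability at least $1-\beta$ the output $w$ has the following property. For some $w'\in\mathcal C_{t^*}(D)$ and every $j$, the numbers $\langle a_j,w\rangle$ and $\langle a_j,w'\rangle$ are nonzero and have the same sign. In particular, $w$ makes fewer than $t^*d$ mistakes on $D$.

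The bound contains two factors of $d$. One is the usual volume cost of the exponential mechanism. The other is the loss in the relaxation, and it drops to $\sqrt d$ on regular distributions.

**Theorem 5 (Efficient Learning).** Algorithm 1 is a proper learner for margin $\rho$ with sample size

1. $O(d^2\log(d/\rho)/\varepsilon)$ on all distributions;
2. $O(d^{3/2}\log(d/\rho)/(\kappa\varepsilon))$ on $\kappa$-regular distributions.

## 4 Computational Lower Bounds

We first give a construction shared by all three lower bounds, and then treat proper and improper learners in turn.

### 4.1 Hiding a Symmetry in the Data

Write $\mathbb R^d=\mathbb R^p\oplus\mathbb R^q$ with $q\ge d/2$, and fix a unit vector $e\in\mathbb R^q$. Draw $\theta\sim N(0,I_p)$ and set
$$K=4\sqrt{\log d},\qquad \mu=K(\theta+e).$$
Given vectors $b_1,\dots,b_n\in\mathbb R^p$ and a scale $\Lambda>0$, form the examples $(z_j,y_j)$ with
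$$z_j=Q(\Lambda b_j+y_j\mu+g_j).\tag{2}$$
Here $Q$ is a Haar orthogonal matrix, the $y_j$ are uniform signs, and $g_j\sim N(0,I_d)$, all independent. We run a learner on these examples and pull its classifier $h$ back to $\tilde h=h\circ Q$. With high probability, the vector $Qe$ classifies all the examples correctly.

Suppose that most $b_j$ are nearly orthogonal to a subspace $V\subseteq\mathbb R^p$. Let
$$E=(V\oplus\mathbb R^q)\cap\mu^\perp,$$
and let $O$ be Haar distributed among the orthogonal maps that fix $E^\perp$ pointwise. Only the exceptional examples carry information about the orientation of $E$. A private learner can therefore learn little about it.

**Lemma 6 (Hidden Symmetry).** Fix $\theta$ and $b_1,\dots,b_n$. Suppose that $\|P_Vb_j\|\le\nu$ for all but $k$ indices, where $P_V$ is the orthogonal projection onto $V$. If the learner is $\varepsilon$-DP, then for every measurable set $\mathcal H$ of classifiers,
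$$\Pr(\tilde h\in\mathcal H)\le n\Lambda\nu+e^{\varepsilon k}\sup_f\Pr_O(f\circ O\in\mathcal H).$$

We will choose an efficiently testable $\mathcal H$ that must contain $\tilde h$ when no such $V$ exists and the learner succeeds. When $V$ does exist, the supremum will be $\exp(-cd/\log d)$. The test then tolerates about $d/(\varepsilon\log d)$ outliers among the $n$ examples.

### 4.2 Proper Learners

Let $\mathcal B$ be a distribution on $\mathbb R^p$, and let $b\sim\mathcal B$.

- $\mathcal B$ is *$\sigma$-spread* if $\|b\|\le1$ almost surely and $\Pr(|\langle b,v\rangle|\ge\sigma)\ge1/2$ for every unit vector $v$.
- $\mathcal B$ is *$(\eta,\nu)$-flat* if $\Pr(|\langle b,v\rangle|>\nu)\le\eta$ for some unit vector $v$.

**Proposition 7 (Learning Implies Hyperplane Detection).** There are absolute constants $c,d_0>0$ with the following property. Let $d\ge\max(d_0,2p)$ and $\sigma\in(0,1]$. Let $\mathcal A$ be an $\varepsilon$-DP proper learner in dimension $d$ for margin $\sigma/(4d^2)$, with sample size $n\le d^3$. Suppose that
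$$\varepsilon\eta n\le cd/\log d.\tag{3}$$
Then there is a test that uses $n$ draws from $\mathcal B$, one call to $\mathcal A$ and polynomial additional time, and that accepts

- with probability at least $0.6$ if $\mathcal B$ is $\sigma$-spread;
- with probability at most $0.2$ if $\mathcal B$ is $(\eta,\sigma d^{-6})$-flat.

The proposition is unconditional and applies to every $\mathcal B$. Taking $\mathcal B$ to be the empirical distribution of a planted sparse vector instance gives our main result.

**Theorem 8 (The Exponent $3/2$).** Assume (H1) and fix $\gamma\in(0,1/2)$. No efficient $1$-DP proper learner for margin $d^{-3}$ has sample size at most $d^{3/2-\gamma}$ for all large $d$. This remains true if the learner only has to succeed on $10^{-4}$-regular distributions.

Theorems 5 and 8 together determine the exponent of $d$ for efficient proper learning of regular distributions. A weaker separation needs only a worst-case assumption.

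**Theorem 9 (Separation from Worst-Case Hardness).** Assume (H2) and fix $\gamma\in(0,1/2)$. Let $\log(1/\rho)=2^{(\log d)^\gamma}$. No efficient $1$-DP proper learner for margin $\rho$ has sample size at most $d\cdot2^{(\log d)^{1-\gamma}}$ for all large $d$.

In particular, (H2) rules out efficient proper learners with sample size $d\cdot\operatorname{poly}(\log d,\log(1/\rho))$.

### 4.3 Improper Learners

An arbitrary classifier has no weight vector to inspect, so we test its accuracy on fresh Gaussian examples. This needs a two-dimensional hidden subspace, because each test point reveals one hidden direction to the classifier.

**Lemma 10 (Accuracy under a Random Rotation).** Let $\Lambda=d$ and $\dim V=2$. Suppose $\|\theta\|\le\sqrt d$ and $\|P_V\theta\|\ge1/10$. For $f:\mathbb R^d\to\{\pm1\}$, let
$$\operatorname{err}(f)=\Pr\big(f(\Lambda b+y\mu+g)\ne y\big),$$
where $b\sim N(0,I_p)$, $g\sim N(0,I_d)$ and the uniform sign $y$ are independent. For large $d$, every measurable $f$ satisfies
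$$\Pr_O\big(\operatorname{err}(f\circ O)\le1/5\big)\le\exp(-cd/\log d).$$

**Theorem 11 (Arbitrary Efficient Learners).** Assume (H1) and fix $\gamma\in(0,1/3)$. No efficient $1$-DP learner for margin $d^{-3}$ has sample size at most $d^{4/3-\gamma}$ for all large $d$.

The exponent is smaller than in Theorem 8 because each example now uses fresh rows of the planted instance. For proper learners, the rows can be reused.

## 5 Conclusion and Discussion

Under (H1), polynomial running time has a polynomial cost in sample size for purely private halfspace learning. For proper learning of regular distributions, this cost is a factor $d^{1/2\pm o(1)}$, and an exponential mechanism over convex cones attains it.

Several limitations remain. The lower bounds are conditional, and the worst-case assumption (H2) gives only a subpolynomial gap. For arbitrary distributions, we place the exponent in $[3/2,2]$ for proper learners and in $[4/3,2]$ for improper ones, without determining it. Our lower bounds also say nothing about $(\varepsilon,\delta)$-DP with inverse polynomial $\delta$, where group privacy is too weak for Lemma 6.

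Proposition 7 identifies an obstacle to improving the exponent $2$. An efficient proper learner using $d^{2-\gamma}\operatorname{polylog}(d/\rho)$ examples would distinguish spread from flat distributions at outlier rate $d^{-1+\gamma/2}$, for every inverse polynomial $\sigma$. For arbitrary distributions, we know of no efficient method that goes beyond the rate $O(\log d/d)$, which is achieved by fitting hyperplanes to random subsets.

---

# Supplementary Material

## A Proofs for Section 3

### Proof of Lemma 3

Comparing support functions shows that (1) is equivalent to
$$t\,s_ia_i\in\Big\{\sum_jc_js_ja_j:\ |c_j|\le1\Big\}\qquad\text{for all }i.\tag{4}$$

*Part 1: Stability.* Let $D'$ have signed examples $a'_j$, with $a'_j=a_j$ for $j\ne i$. Put $T=t+3$, and let $s$ be $T$-balanced for $D'$. It suffices to find $\tilde s$ that is $t$-balanced for $D$ and satisfies $\sum_j\tilde s_ja_j=\sum_js_ja'_j$.

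By (4), there are $|c_j|\le1$ with $(T-c_i)s_ia'_i=\sum_{j\ne i}c_js_ja_j$. Set
$$\tilde s_i=0,\qquad\tilde s_j=s_j\Big(1+\frac{c_j}{T-c_i}\Big)\quad(j\ne i).$$
The two sums then agree, and $\frac{T-2}{T-1}s_j\le\tilde s_j\le\frac T{T-1}s_j$ for $j\neq i$.

Fix $u$ and write $S=\sum_js_j|\langle a'_j,u\rangle|$. Each term of $S$ is at most $S/T$. Hence
$$\sum_j\tilde s_j|\langle a_j,u\rangle|\ge\frac{T-2}{T-1}\Big(1-\frac1T\Big)S=\frac{T-2}TS,\qquad\max_j\tilde s_j|\langle a_j,u\rangle|\le\frac S{T-1}.$$
Since $(T-1)(T-2)/T\ge T-3=t$, the vector $\tilde s$ is $t$-balanced.

*Part 2: Soundness.* Let $J=\{j:\langle a_j,w\rangle<0\}$ and suppose $|J|\ge td$. We construct a nonzero $t$-balanced vector supported on $J$. Such a vector shows that $w\notin\mathcal C_t(D)$.

Let $\Delta_J$ be the probability simplex on $J$. For $s\in\Delta_J$ and $i\in J$, define
$$R_i(s)=\inf\Big\{\sum_{j\in J}s_j|\langle a_j,u\rangle|:\ \langle a_i,u\rangle=1\Big\}.$$
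This function is concave and upper semicontinuous, and $R_i(s)\ge s_i$. The vector $s$ is $t$-balanced exactly when $R_i(s)\ge ts_i$ for all $i\in J$.

First let $s$ have positive entries. The subspace $\{(s_j\langle a_j,u\rangle)_{j\in J}:u\in\mathbb R^d\}$, with the $\ell_1$ norm, has an Auerbach basis $f^1,\dots,f^{d'}$, where $d'\le d$. That is, $\|f^k\|_1=1$, and the coefficients of any $f$ in this basis are at most $\|f\|_1$ in absolute value. Thus $|f_i|\le\|f\|_1\sum_k|f_i^k|$, which gives $s_i/R_i(s)\le\sum_k|f^k_i|$. Summing over $i$ and applying Cauchy–Schwarz,
$$\sum_{i\in J}\frac{s_i}{R_i(s)}\le d,\qquad\text{so}\qquad\sum_{i\in J}\frac{R_i(s)}{s_i}\ge\frac{|J|^2}d\ge t|J|.\tag{5}$$

Now fix $\pi\in\Delta_J$. We claim that some $s\in\Delta_J$ satisfies $\sum_i\pi_i(R_i(s)-ts_i)\ge0$. If some $\pi_i$ is zero, take $s$ to be the $i$th coordinate vector. Otherwise take $s_i$ proportional to $1/\pi_i$ and use (5). Sion's minimax theorem now gives $s\in\Delta_J$ with $\min_i(R_i(s)-ts_i)\ge0$, as required.

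*Part 3: Efficiency.* By (4), $s\ge0$ is $t$-balanced exactly when there are numbers $\phi_{ij}$ with $|\phi_{ij}|\le s_j$ and $ts_ia_i=\sum_j\phi_{ij}a_j$ for all $i$. This is a homogeneous linear system of polynomial size. By Farkas' lemma, $w\in\mathcal C_t(D)$ is equivalent to the existence of dual multipliers satisfying a system that is linear in them and in $w$.

Finally, let $t>n$. Summing (1) over $i$ forces $\sum_js_j|\langle a_j,u\rangle|=0$ for every $u$. Hence $\mathcal C_t(D)=\mathbb R^d$. ∎

### Proof of Theorem 4

*Running Time.* Each $B_\ell$ is convex and lies between $[-r,r]^d$ and $[-2,2]^d$. By Lemma 3, membership in $B_\ell$ is a linear program, and $B_\ell=B_n$ for $\ell\ge n$.

We use two standard facts about such bodies (Dyer et al., 1991; Lovász and Vempala, 2006). In time polynomial in $d$, $\log(1/r)$, $1/\varepsilon$ and $\log(1/\zeta)$, one can

- estimate the volume within a factor $e^{\varepsilon/8}$, with failure probability $\zeta$;
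- sample within total variation distance $\zeta$ of the uniform law.

Put $\varphi=\beta/(4|\Gamma|)$ and $\zeta=\varepsilon\varphi/(8(n+2))$. Then $\log(1/r)$ and $\log(1/\zeta)$ are polynomially bounded.

*Privacy.* Let $P_D$ be the law of the rounded point in Step 4 when volumes and samples are exact. Before rounding, this point has density proportional to
$$f_D=\sum_{\ell\ge0}e^{-\varepsilon\ell/4}\mathbf 1_{B_\ell(D)}.$$
For neighbors, Lemma 3 gives $B_\ell(D)\subseteq B_{\ell+1}(D')$. Hence $f_D\le e^{\varepsilon/4}f_{D'}$, and symmetrically. It follows that $P_D\le e^{\varepsilon/2}P_{D'}$.

The actual law $\hat P_D$ of the rounded point satisfies, for each $w\in\Gamma$,
$$e^{-\varepsilon/4}P_D(w)-(n+2)\zeta\le\hat P_D(w)\le e^{\varepsilon/4}P_D(w)+(n+2)\zeta.$$
Since $(n+2)\zeta=\varepsilon\varphi/8$, the output probability $(1-\beta/4)\hat P_D(w)+\varphi$ is within a factor $e^{\varepsilon/4}$ of
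$$(1-\beta/4)P_D(w)+\varphi.\tag{6}$$
Comparing neighbors through (6) gives a privacy loss of at most $\varepsilon/4+\varepsilon/2+\varepsilon/4=\varepsilon$.

*Accuracy.* Let the unit vector $w^*$ witness the margin. The cube with center $w^*/2$ and side $\rho/\sqrt d$ lies in $B_0$, so $\operatorname{vol}(B_0)\ge4^d/\Omega$.

Consider the exact procedure, and let $x$ be its unrounded point. With $L=(t^*-1)/3$,
$$\Pr(\ell\ge L)\le e^{-\varepsilon L/4}\Omega\le\beta/8.$$
The density of $x$ is at most $\Omega4^{-d}$. Some coordinate of $a_j$ has magnitude at least $\|a_j\|/\sqrt d$, so the slab
$$\{x\in[-2,2]^d:\ |\langle a_j,x\rangle|\le2r\sqrt d\,\|a_j\|\}$$
has volume at most $rd4^d$. Therefore $x$ lies in one of the $n$ slabs with probability at most $nrd\Omega\le\beta/8$.

Outside these two events, both the rounded point and some $w'\in\mathcal C_{t^*}(D)$ are within distance $r\sqrt d$ of $x$. On every $a_j$, both have the same nonzero sign as $x$. By the comparison with (6), the actual output fails with probability at most $e^{\varepsilon/4}(\beta/4+\beta/4)\le\beta$. The bound on mistakes follows from Lemma 3. ∎

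### Proof of Theorem 5

Take $\beta=1/4$. In both cases $n\ge Cd$. By the Vapnik–Chervonenkis theorem, with probability at least $0.99$, the empirical error of every halfspace is within $0.02$ of its true error. By Theorem 4, it suffices to show that every $w'\in\mathcal C_{t^*}(D)$ has $\langle a_j,w'\rangle<0$ for fewer than $0.08n$ indices.

*Case 1: Arbitrary Distributions.* This follows from Lemma 3 once $n\ge13t^*d$.

*Case 2: Regular Distributions.* Let $\Sigma=\mathbb E[zz^\top]$, which is positive definite by regularity, and write $\|u\|_\Sigma^2=u^\top\Sigma u$. Call $z$ *long* if $\|\Sigma^{-1/2}z\|>10\sqrt d$. By Markov's inequality, this happens with probability at most $1/100$. Hoeffding's inequality and uniform convergence over slabs show that, with probability at least $0.98$,

- at most $n/60$ examples are long;
- for every $u\ne0$, at most $n/30$ examples have $|\langle a_j,u\rangle|\le\kappa\|u\|_\Sigma$.

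Suppose that $\langle a_j,w'\rangle<0$ for at least $0.08n$ indices. Let $s$ be the indicator of those among them that are not long. For every $u$,
$$\sum_js_j|\langle a_j,u\rangle|\ge0.03\,n\kappa\|u\|_\Sigma,\qquad\max_js_j|\langle a_j,u\rangle|\le10\sqrt d\,\|u\|_\Sigma.$$
If $n\ge334\,t^*\sqrt d/\kappa$, then $s$ is $t^*$-balanced. Since $\sum_js_j\langle a_j,w'\rangle<0$, we conclude that $w'\notin\mathcal C_{t^*}(D)$.

In both cases the total failure probability is at most $0.28$. ∎

## B Proofs for Section 4

Throughout, $d$ is sufficiently large. We describe the reductions with real numbers. In an implementation, each example is rounded to polynomially many bits. Rounding acts on each example separately, so it can be treated as part of the learner without affecting privacy. The rounded variables can be sampled up to negligible total variation error, and the margins and thresholds below leave room for the rounding error.

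We repeatedly use the following bound. If $|\phi|\le1$ and $G$ is a standard Gaussian vector, then for every $\lambda>0$ and every vector $x$ in the same space,
$$|\mathbb E\phi(\lambda G+x)-\mathbb E\phi(\lambda G)|\le\|x\|/\lambda.\tag{7}$$

### Proof of Lemma 6

Call $j$ *good* if $\|P_Vb_j\|\le\nu$. Replace each good $b_j$ by $b_j-P_Vb_j$. By (7), applied to the $g_j$, this changes the probability of any event by at most $n\Lambda\nu$. Each good $b_j$ is now orthogonal to $E$, so $Ob_j=b_j$. Also $O\mu=\mu$.

Write $Q=Q_0O$, where $Q_0$ is Haar and independent of $O$, and put $g'_j=Og_j$. By rotational invariance, the collection $(Q_0,(y_j),(g'_j))$ is independent of $O$. We have
$$z_j=Q_0(\Lambda Ob_j+y_j\mu+g'_j).$$
Define comparison points $z_j^0=Q_0(\Lambda b_j+y_j\mu+g'_j)$. They agree with $z_j$ at every good index.

Let $h^0$ be the learner's output on the examples $(z^0_j,y_j)$. Condition on all variables except the learner's coins, apply group privacy, and average. This gives
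$$\Pr(h\circ Q_0\circ O\in\mathcal H)\le e^{\varepsilon k}\Pr(h^0\circ Q_0\circ O\in\mathcal H).$$
The classifier $h^0\circ Q_0$ is independent of $O$, so the last probability is at most the stated supremum. ∎

### Proof of Proposition 7

Draw $b_1,\dots,b_n$ from $\mathcal B$ and run $\mathcal A$ on the examples (2), with $\Lambda=d^2/\sigma$. Reject if the output is zero. Otherwise multiply it by $Q^\top$ and normalize, obtaining a unit vector $w=w_1+w_2$ with $w_1\in\mathbb R^p$ and $w_2\in\mathbb R^q$. Accept if
$$\|w_1\|\le1/d\qquad\text{and}\qquad\langle w,e\rangle\ge1/(2K).\tag{8}$$

*Case 1: Spread Distribution.* With probability $1-o(1)$ we have $\|\theta\|\le\sqrt d$, and hence $\|\mu\|\le d$. Fix such a $\theta$ and fix $Q$. Up to the rotation $Q$, the examples are i.i.d. from the law $\mathcal D$ of $(\Lambda b+y\mu+g,\,y)$.

Let $\mathcal D'$ be this law conditioned on $y\langle e,g\rangle\ge1-K$ and $\|g\|\le d$. The conditioning removes probability at most $d^{-4}$. Under $\mathcal D'$ we have $y\langle e,z\rangle\ge1$ and $\|z\|\le2\Lambda$, so $\mathcal D'$ has margin $\sigma/(2d^2)$. Since $n\le d^3$, the learner's guarantee for $\mathcal D'$ implies that, with probability at least $2/3-o(1)$, the vector $w$ has error at most $0.11$ under $\mathcal D$.

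We show that every such $w$ satisfies (8). Put $M=\langle\mu,w\rangle$, so that $|M|\le d$. The error of $w$ is
$$\Pr\big(M+\Lambda y\langle b,w_1\rangle+Z\le0\big),$$
where $Z\sim N(0,1)$ is independent of $(b,y)$.

If $\|w_1\|>1/d$, then spreadness and the symmetry of $y$ give $\Lambda y\langle b,w_1\rangle\le-d$ with probability at least $1/4$. The error would then be at least $1/8>0.11$. Hence $\|w_1\|\le1/d$.

By symmetry, the error is also at least $\frac12\Pr(Z\le-M)$, which forces $M\ge3/4$. Therefore
$$K\langle w,e\rangle=M-K\langle\theta,w_1\rangle\ge\frac34-\frac K{\sqrt d}\ge\frac12.$$

*Case 2: Flat Distribution.* Let $v$ witness flatness, and let $V$ be its span. By Markov's inequality, with probability at least $0.95$, at most $k=20\eta n$ indices have $|\langle b_j,v\rangle|>\sigma d^{-6}$. The variable $\tau=\langle\theta,v\rangle$ is standard normal, so $|\tau|\ge0.1$ with probability at least $0.92$. Fix the $b_j$ and $\theta$ with these properties.

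The unit vector $\psi=(\tau e-v)/\sqrt{1+\tau^2}$ is orthogonal to $\mu$, so it lies in $E$. Every $w$ satisfying (8) has
$$|\langle w,\psi\rangle|\ge\frac{|\tau|/(2K)-1/d}{\sqrt{1+\tau^2}}\ge\frac1{30K}.$$
The space $E$ has dimension $q$, and $O\psi$ is uniform on its unit sphere. For every fixed unit vector $f$, the spherical cap bound gives
$$\Pr_O\big(O^\top f\text{ satisfies (8)}\big)\le\Pr_O\Big(|\langle f,O\psi\rangle|\ge\frac1{30K}\Big)\le2\exp\Big(-\frac q{1800K^2}\Big).$$
By Lemma 6, the acceptance probability is at most
$$0.13+\frac1d+2\exp\Big(20\varepsilon\eta n-\frac q{1800K^2}\Big).$$
Since $q\ge d/2$ and $K^2=16\log d$, this is at most $0.2$ when the constant in (3) is small enough. ∎

### Proof of Theorem 8

Suppose such a learner exists. Take an instance of (H1) with $\lambda_1=1+\gamma/2$ and $\lambda_2=1/2-\gamma/2$. Set $p=m$, $d=2m$ and $\sigma=1/(4\sqrt m)$, so that $\sigma/(4d^2)\ge d^{-3}$. Let $\mathcal B$ be uniform on the points $x_i/(2\sqrt m)$.

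*Null Instance.* Since $N/m\to\infty$, Gaussian concentration and the Vapnik–Chervonenkis theorem give the following with probability $1-o(1)$:

- (a) $\|x_i\|\le2\sqrt m$ for all $i$;
- (b) $N^{-1}\sum_ix_ix_i^\top\preceq2I$;
- (c) for every $u$ and every interval $I$, the empirical probability of $\{\langle u,x\rangle\in I\}$ is within $1/100$ of its Gaussian probability.

A standard normal variable exceeds $1/2$ in absolute value with probability greater than $0.61$. Hence (a) and (c) show that $\mathcal B$ is $\sigma$-spread.

*Regularity.* The proof of Proposition 7 uses the learner's accuracy only on rotations of $\mathcal D'$. We check that $\mathcal D'$ is $10^{-4}$-regular.

Fix $w\ne0$. Under $\mathcal D$ we have $y\langle w,z\rangle=M+X$, where
$$M=\langle\mu,w\rangle,\qquad X=y\big(\langle x_i,u\rangle+\langle g,w\rangle\big),\qquad u=\frac{\Lambda w_1}{2\sqrt m},$$
and $i$ is uniform. The variable $X$ has mean zero. Let $s^2$ be its variance, so that $\mathbb E\langle w,z\rangle^2=M^2+s^2$. By (b), either $\|u\|\ge s/2$ or $\|w\|\ge s/\sqrt2$. Condition on $y$ and the other summand, and use (c) in the first case and the Gaussian density in the second. For every interval $I$, this gives
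$$\Pr(X\in I)\le|I|/s+1/100.$$

Consider the event $|M+X|\le2\cdot10^{-4}\sqrt{M^2+s^2}$. If $|M|\ge20s$, it implies $|X|\ge10s$, so its probability is at most $1/100$. Otherwise it confines $X$ to an interval of length at most $s/100$, so its probability is at most $1/50$. Passing from $\mathcal D$ to $\mathcal D'$ increases probabilities and second moments by a factor of at most $1+o(1)$. Thus $\mathcal D'$ is $10^{-4}$-regular.

*Planted Instance.* With probability $1-o(1)$, at most $2m^{-\lambda_2}N$ indices have $\xi_i\ne0$, and all the others satisfy $|\langle x_i,v\rangle|\le m^{-9}$. Then $\mathcal B$ is $(2m^{-\lambda_2},\sigma d^{-6})$-flat. Moreover $2m^{-\lambda_2}n=O(d^{1-\gamma/2})$, so (3) holds.

Proposition 7 now distinguishes the two laws in polynomial time with advantage $0.4-o(1)$. This contradicts (H1). ∎

### Proof of Theorem 9

We use the following result of Bhattiprolu and Lee (2024), who prove it for every constant gap. Given a rational matrix $A\in\mathbb Q^{N\times m}$ of full column rank and an integer $k$, it is NP-hard under randomized reductions to distinguish these two cases:

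- *Yes.* Some real $v\ne0$ has at most $k$ nonzero entries in $Av$.
- *No.* Every real $v\ne0$ has at least $2k$ nonzero entries in $Av$.

We amplify the gap by tensoring, as is standard for codes (Dumer et al., 2003), while keeping track of magnitudes. We may assume $1\le k\le N/2$. Let $s$ be the input length, and scale $A$ so that its rows $A_i$ have norm at most one.

*Step 1: A Quantitative No Case.* In the No case, any $N-2k+1$ rows have rank $m$. By Cramer's rule, there is $\sigma_0=2^{-\operatorname{poly}(s)}$ such that, for every $v$, each such set contains a row with $|\langle A_i,v\rangle|\ge\sigma_0\|v\|_\infty$. Consequently, at least $2k$ rows satisfy this inequality.

*Step 2: Tensoring.* For an integer $t$, let $p=m^t$ and $\pi=(2k/N)^t$. Let $T\in\mathbb R^p$ be the tensor product of $t$ independent uniform rows. In the Yes case,
$$\Pr\big(\langle T,v^{\otimes t}\rangle\ne0\big)\le2^{-t}\pi.$$
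In the No case, every $w\in\mathbb R^p$ satisfies
$$\Pr\big(|\langle T,w\rangle|\ge\sigma_0^t\|w\|_\infty\big)\ge\pi.\tag{9}$$
To see (9), contract one index of $w$ at a time, and apply Step 1 to a fiber containing a largest entry. With conditional probability at least $2k/N$, each contraction retains at least a fraction $\sigma_0$ of the largest magnitude.

*Step 3: Mixing.* Put $J=\lceil2/\pi\rceil$. Let $\mathcal B$ be the law of $J^{-1}\sum_{i\le J}U_iT_i$, where the $T_i$ are independent copies of $T$ and the $U_i$ are independent and uniform on $[-1,1]$. In the Yes case, a union bound shows that $\mathcal B$ is $(3\cdot2^{-t},0)$-flat.

In the No case, fix a unit vector $w$. With probability at least $1-e^{-2}$, some $i$ has $|\langle T_i,w\rangle|\ge\sigma_0^t/\sqrt p$. Condition on everything except that $U_i$. The sum $\sum_jU_j\langle T_j,w\rangle$ then has magnitude at least $\sigma_0^t/(4\sqrt p)$ with probability at least $3/4$. Since $\frac34(1-e^{-2})>\frac12$, the law $\mathcal B$ is $\sigma$-spread with $\sigma=\sigma_0^t/(4J\sqrt p)$.

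*Step 4: Parameters.* Take $C_0=\lceil2/\gamma\rceil$, $t=\lceil(\log s)^{C_0}\rceil$ and $d=2s^t\ge2p$. Then $\log d=\Theta((\log s)^{C_0+1})$. For large $s$,
$$\log(4d^2/\sigma)=\operatorname{poly}(s)\le2^{(\log d)^\gamma},\qquad(\log d)^{1-\gamma}=o(t).$$
The first relation shows that the assumed learner handles margin $\sigma/(4d^2)$. The second gives
$$3\cdot2^{-t}n\le d\,2^{-t+o(t)}\le cd/\log d.$$
Proposition 7, repeated to reduce the error probability, decides the promise problem in time $\operatorname{poly}(d)=2^{\operatorname{polylog}s}$. This contradicts (H2). ∎

### Proof of Lemma 10

Let $F(x)=\mathbb Ef(x+g)$. Then $|F|\le1$, and $F$ is $1$-Lipschitz by (7). The Gaussian smoothing of $f\circ O$ is $F\circ O$.

*Step 1: Short Random Shifts.* Fix $x$ and a number $s$ with $|s|\le10^6K$. Let $\omega$ be uniform on the unit sphere of a subspace of dimension at least $q$. We claim that
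$$\Pr\big(|F(x+s\omega)-F(x)|>1/4\big)\le2e^{-cq/K^2}.\tag{10}$$
Let $\omega'$ be an independent copy of $\omega$. The $\chi^2$ divergence of the law of $g+s\omega$ from that of $g$ equals
$$\mathbb Ee^{s^2\langle\omega,\omega'\rangle}-1\le e^{s^4/(2q)}-1=o(1).$$
Hence $|\mathbb EF(x+s\omega)-F(x)|=o(1)$. The map $\omega\mapsto F(x+s\omega)$ is $|s|$-Lipschitz, so concentration on the sphere gives (10).

*Step 2: Accuracy Forces Sensitivity to a Direction in $E$.* Represent the $N(0,\Lambda^2I_p)$ component of an example as
$$X=\Lambda_1b+\Lambda_2b',\qquad\Lambda_2=10^5K,\qquad\Lambda_1^2+\Lambda_2^2=\Lambda^2,$$
where $b,b'$ are independent standard Gaussian vectors in $\mathbb R^p$.

Let $u\in V$ be the unit vector obtained by rotating $P_Vb$ through a right angle and normalizing. Put
$$\tau=\langle\theta,u\rangle,\qquad\psi=e-u/\tau,\qquad\hat\psi=\psi/\|\psi\|.$$
Then $\langle\psi,b\rangle=0$ and $\langle\psi,\mu\rangle=0$, so in particular $\psi\in E$. Since $u$ is uniform on a circle and $\|P_V\theta\|\ge1/10$, the event $G_1=\{|\tau|\ge10^{-3}\}$ has probability at least $0.99$. Let $G=G_1\cap\{|\langle b',\hat\psi\rangle|\le3\}$, and define
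$$\Delta_O=F\big(O(X+K\psi)\big)-F\big(O(X-K\psi)\big).$$

Fix $O$ with $\operatorname{err}(f\circ O)\le1/5$. Equivalently,
$$\mathbb E\big[F(O(X+\mu))-F(O(X-\mu))\big]\ge6/5.$$
We make four changes to the left-hand side.

1. Replace $\mu$ by $Ke$. By (7), applied to $X$, this costs at most $2K\|\theta\|/\Lambda=o(1)$.
2. Restrict to $G_1$. This costs at most $0.02$.
3. Replace $Ke$ by $K\psi$. Given $b$ in $G_1$, the difference $Ku/\tau$ is a fixed vector of $\mathbb R^p$ with norm at most $10^3K$. By (7), applied to $\Lambda_2b'$, this costs at most $0.02$.
4. Restrict to $G$. This costs at most $0.01$.

Thus $\mathbb E[\mathbf 1_G\Delta_O]\ge1$. Since $\Delta_O\le2$,
$$\Pr_{b,b'}\big(G\text{ and }\Delta_O>1/2\big)\ge1/4.\tag{11}$$

*Step 3: Averaging over $O$.* Now fix $(b,b')$ in $G$ and let $O$ be random. Write $X\pm K\psi=X_0+s_\pm\hat\psi$ with $X_0\perp\hat\psi$. Since $\psi\perp b$,
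$$|s_\pm|\le\Lambda_2|\langle b',\hat\psi\rangle|+K\|\psi\|\le10^6K.$$
The space $E$ has dimension $q+1$. Given $OX_0$, the vector $O\hat\psi$ is uniform on the unit sphere of $E\cap(OX_0)^\perp$, which has dimension at least $q$. Applying (10) twice with $x=OX_0$ gives
$$\Pr_O(\Delta_O>1/2)\le4e^{-cq/K^2}.$$
By Fubini's theorem and Markov's inequality, (11) holds for a set of $O$ of probability at most $16e^{-cq/K^2}$. This proves the lemma. ∎

### Proof of Theorem 11

Suppose such a learner exists. Take an instance of (H1) with $\lambda_1=4/3-\gamma/2$ and $\lambda_2=1/3$. Set $p=q=2m$ and $\Lambda=d=4m$. For large $m$ we have $2n\le N$, so we may put $b_j=(x_{2j-1},x_{2j})$.

Run the learner on the examples (2). Estimate $\operatorname{err}(\tilde h)$, as defined in Lemma 10, from $d$ fresh simulated examples, and accept if the estimate is at most $0.15$. The estimate is within $0.01$ of the truth with probability $1-o(1)$.

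*Null Instance.* The $b_j$ are i.i.d. $N(0,I_p)$, so $\operatorname{err}(\tilde h)$ is the error of $h$ on its training distribution. With probability $1-o(1)$ we have $\|\theta\|\le\sqrt d$. Condition an example on
$$y\langle e,g\rangle\ge1-K,\qquad\|g\|\le d,\qquad\|b\|\le\sqrt d.$$
This removes probability at most $d^{-4}$ and gives margin at least $1/(2d^{3/2})\ge d^{-3}$. The test therefore accepts with probability at least $2/3-o(1)$.

*Planted Instance.* Let $V=\operatorname{span}\{(v,0),(0,v)\}\subseteq\mathbb R^p$. The expected number of indices $j$ with $\xi_{2j-1}\ne0$ or $\xi_{2j}\ne0$ is at most $2m^{-1/3}n=O(d^{1-\gamma})$. Hence, with probability $1-o(1)$, all but $k=d^{1-\gamma/2}$ indices satisfy $\|P_Vb_j\|\le m^{-9}$.

The conditions of Lemma 10 on $\theta$ hold with probability at least $0.99-o(1)$. Apply Lemma 6 with $\mathcal H=\{f:\operatorname{err}(f)\le1/5\}$, and bound the supremum by Lemma 10. The acceptance probability is at most
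$$0.01+o(1)+ndm^{-9}+\exp\big(d^{1-\gamma/2}-cd/\log d\big)=0.01+o(1).$$
The test has advantage greater than $1/3$, which contradicts (H1). ∎

## References

- A. Beimel, S. Moran, K. Nissim and U. Stemmer. Private center points and learning of halfspaces. COLT, 2019.
- V. Bhattiprolu and E. Lee. Inapproximability of sparsest vector in a real subspace. arXiv preprint, 2024.
- M. Bun and M. Zhandry. Order-revealing encryption and the hardness of private learning. TCC, 2016.
- A. Dasgupta, P. Drineas, B. Harb, R. Kumar and M. Mahoney. Sampling algorithms and coresets for $\ell_p$ regression. *SIAM J. Comput.*, 2009.
- L. Demanet and P. Hand. Scaling law for recovering the sparsest element in a subspace. *Information and Inference*, 2014.
- I. Dumer, D. Micciancio and M. Sudan. Hardness of approximating the minimum distance of a linear code. *IEEE Trans. Inf. Theory*, 2003.
- C. Dwork, F. McSherry, K. Nissim and A. Smith. Calibrating noise to sensitivity in private data analysis. TCC, 2006.
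- M. Dyer, A. Frieze and R. Kannan. A random polynomial-time algorithm for approximating the volume of convex bodies. *J. ACM*, 1991.
- A. Ene, H. L. Nguyen, T. D. Nguyen and A. Vladu. Solving linear programs with differential privacy. RANDOM, 2025. arXiv:2507.10946.
- A. Ene et al. An improved rescaled Perceptron algorithm for differentially private linear programming. arXiv:2612.27201, 2026.
- K. Georgiev and S. Hopkins. Privacy induces robustness: information-computation gaps and sparse mean estimation. NeurIPS, 2022.
- M. Hardt and A. Moitra. Algorithms and hardness for robust subspace recovery. COLT, 2013.
- M. Hardt and K. Talwar. On the geometry of differential privacy. STOC, 2010.
- S. Hopkins, G. Kamath and M. Majid. Efficient mean estimation with pure differential privacy via a sum-of-squares exponential mechanism. STOC, 2022.
- S. Hopkins, G. Kamath, M. Majid and S. Narayanan. Robustness implies privacy in statistical estimation. STOC, 2023.
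- S. Hopkins, T. Schramm, J. Shi and D. Steurer. Fast spectral algorithms from sum-of-squares proofs: tensor decomposition and planted sparse vectors. STOC, 2016.
- H. Kaplan, Y. Mansour, S. Moran, U. Stemmer and N. Tur. On differentially private linear algebra. STOC, 2025. arXiv:2411.03087.
- H. Kaplan, Y. Mansour, U. Stemmer and E. Tsfadia. Private learning of halfspaces: simplifying the construction and reducing the sample complexity. NeurIPS, 2020.
- S. Kasiviswanathan, H. Lee, K. Nissim, S. Raskhodnikova and A. Smith. What can we learn privately? *SIAM J. Comput.*, 2011.
- M. Langberg and L. Schulman. Universal $\varepsilon$-approximators for integrals. SODA, 2010.
- L. Lovász and S. Vempala. Fast algorithms for logconcave functions: sampling, rounding, integration and optimization. FOCS, 2006.
- C. Mao and A. Wein. Optimal spectral recovery of a planted vector in a subspace. arXiv preprint, 2021.
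- F. McSherry and K. Talwar. Mechanism design via differential privacy. FOCS, 2007.
- H. L. Nguyen, J. Ullman and L. Zakynthinou. Efficient private algorithms for learning large-margin halfspaces. ALT, 2020.
- I. Zadik, M. J. Song, A. Wein and J. Bruna. Lattice-based methods surpass sum-of-squares in clustering. COLT, 2022.
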